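\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\numberwithin{equation}{section}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\LS}{LS}

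\begin{document}

\title{A Single Short Proof of the Near-Oracle Guarantees for
Subspace-Pursuit, CoSaMP, and Iterative Hard-Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the near-oracle
denoising guarantees of Giryes and Elad for Subspace Pursuit (SP),
CoSaMP and Iterative Hard-Thresholding (IHT). Existing proofs follow
the error from one step of an iteration to the next, with a lemma for
each kind of step. Here all the vectors of an iteration are bounded
together, in terms of the largest of their own errors. The
Restricted-Isometry-Property (RIP) is used once, the least-squares
steps need no error bound of their own, and the same argument serves
the three algorithms.

The original guarantees are recovered in full. Their constants, which
are at least $14$, $29$ and $9$ respectively, are all replaced by
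$8.5$, and the RIP conditions for SP and CoSaMP are relaxed.
\end{abstract}


\section{Introduction}

\subsection{General -- Denoising by Greedy-Like Pursuit}

A central task in sparse approximation is to estimate a vector
$\bx\in\Real^N$ with at most $K$ non-zero entries from
\begin{equation}
\label{eq:model}
\by=\bD\bx+\be,
\end{equation}
where $\bD\in\Real^{m\times N}$ is a known dictionary and $\be$ is
noise. Three standard methods for this task are SP \cite{DM}, CoSaMP
\cite{NT} and IHT \cite{BD}. Each keeps a $K$-sparse estimate and
revises it using the correlations of the residual with the columns of
$\bD$. They are called greedy-like, since an index that has entered
the support may later leave it.

\subsection{Performance Analysis -- Basic Tools}

The RIP constant $\delta_k$ of $\bD$ \cite{CT05} is the least number
for which
\begin{equation}
\abs{\,\norm{\bD\bw}_2^2-\norm{\bw}_2^2\,}\le\delta_k\norm{\bw}_2^2
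\end{equation}
for all $k$-sparse $\bw$. It is non-decreasing in $k$. Throughout the
paper we write
\begin{equation}
\delta=\delta_{3K}\ \text{ for SP and IHT},\qquad
\delta=\delta_{4K}\ \text{ for CoSaMP}.
\end{equation}
As in \cite{GE}, the noise is measured by its largest correlation with
$K$ columns,
\begin{equation}
\label{eq:eta}
\eta=\max_{\abs{S}=K}\norm{\bD_S^*\be}_2,
\end{equation}
where $\bD_S$ consists of the columns indexed by $S$. This quantity is
denoted there by $\norm{\bD_{T_\be}^*\be}_2$.

The benchmark is an oracle that is told the support of $\bx$ and
applies least squares on it. For white Gaussian noise of variance
$\sigma^2$, its mean squared error is about $K\sigma^2$. A guarantee
is called near-oracle if it is within a factor $O(\log N)$ of this
value.

\subsection{Performance Analysis -- Known Results}
\label{sec:known}

Near-oracle guarantees were obtained for the Dantzig Selector by
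Cand\`es and Tao \cite{CT07}, and for the Lasso by Bickel, Ritov and
Tsybakov \cite{BRT}. The main result of Giryes and Elad \cite{GE} is
their counterpart for greedy-like methods. Suppose that
$\delta\le0.139$ for SP, $\delta\le0.1$ for CoSaMP, or
$\delta\le1/\sqrt{32}$ for IHT. Then the estimate $\hx$ obtained after
\begin{equation}
\label{eq:lstar}
\ell^*=\ceil{\log_2\left(\norm{\bx}_2/\eta\right)}
\end{equation}
iterations obeys $\norm{\bx-\hx}_2\le C\eta$. If also the columns of
$\bD$ have unit norm and the noise is white Gaussian, then
\begin{equation}
\label{eq:GE}
\norm{\bx-\hx}_2^2\le C^2\cdot(2(1+a)\log N)\cdot K\sigma^2
\end{equation}
with probability greater than $1-(\sqrt{\pi(1+a)\log N}\,N^a)^{-1}$.
The constants are
\begin{equation}
\label{eq:GEconst}
C_{SP}=2\,\frac{7-9\delta+7\delta^2-\delta^3}{(1-\delta)^4}\ge14,\qquad
C_{CoSaMP}=\frac{29-14\delta+\delta^2}{(1-\delta)^2}\ge29,\qquad
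C_{IHT}=9.
\end{equation}
The proof adapts the three analyses in \cite{DM,NT,BD}, one at a time.

Shorter and sharper analyses are now available. Foucart treated IHT
and CoSaMP \cite{F11,F12} (see also \cite[Ch.~6]{FR}). Song, Xia and
Liu \cite{SXL} proved convergence for $\delta<0.4859$ (SP) and
$\delta<0.5$ (CoSaMP), and Zhao and Luo \cite{ZL} for $\delta<0.5102$
(CoSaMP) and $\delta<0.618$ (IHT). These works measure the noise
differently, but their arguments can be carried out with $\eta$, and
they give the simplest route to (\ref{eq:GE}) that we know of. For SP
and CoSaMP this route is sequential. The analysis in \cite{SXL}, which
is the closest to ours, uses an identification lemma for each
algorithm, an error bound for least squares, and an auxiliary scalar
inequality. These are combined in two separate chains of
substitutions.

Joint treatments also exist. Those in \cite{JTD,JTK} follow the
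decrease of the objective function. For SP and CoSaMP, the first
concerns noiseless signals with non-zero entries $\pm1$, and the
second runs the algorithms with a sparsity level larger than $K$. The
common bound in \cite{CG} is assembled from the three original
analyses.

\subsection{The Contribution of This Paper}

We prove the result of \cite{GE} for the three algorithms at once,
with $C=8.5$ under the single condition $\delta\le1/\sqrt{32}$. The
proof is built on the gradient step of IHT,
\begin{equation}
\label{eq:g}
g(\bw)=\bw+\bD^*(\by-\bD\bw).
\end{equation}
Every estimate that the algorithms compute is a restriction of
$g(\bw)$ to a small set, where $\bw$ is either an earlier estimate or,
for least squares, the new estimate itself. We do not distinguish
between these cases. We bound all the errors of an iteration by one
number, and remove the resulting self-reference only at the end, in a
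scalar inequality. This eliminates the least-squares error bound and
the chains of substitutions. In addition, identification and pruning
become two uses of the same fact about the $K$ largest entries of a
vector.

What we believe to be new is this simultaneous bound. Its ingredients
are known. The two propositions of Section~\ref{sec:notation} and the
use of the normal equations come from Foucart's analysis \cite{F11},
and for IHT alone our argument is essentially his. The split of the
error into kept, pruned and missed entries appears in \cite{SXL}. That
a merged support contains the support of an IHT step is an observation
used in \cite{KC}. Everything that we use is proved below.

Section~\ref{sec:notation} fixes the notation and gives the two
propositions. Section~\ref{sec:main} proves the main result.
Section~\ref{sec:nonexact} extends it to vectors that are not exactly
sparse, and Section~\ref{sec:conc} concludes.


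\section{Notation and Preliminaries}
\label{sec:notation}

We adopt these conventions:
\begin{itemize}
\item $T=\supp(\bx)$ is the support of $\bx$. Except in
Section~\ref{sec:nonexact}, $\abs{T}\le K$.
\item $S^C$ is the complement of $S$, and $S-S'$ is the set difference.
\item $\bw_S\in\Real^N$ agrees with $\bw$ on $S$ and is zero elsewhere.
\item A \emph{top-$k$ set} of $\bw$ is a set $B$ of exactly $k$ indices
such that $\abs{w_j}\ge\abs{w_i}$ for all $j\in B$ and $i\notin B$.
Ties may be broken in any way.
\item $\LS(S)$ minimizes $\norm{\by-\bD\bw}_2$ over the vectors $\bw$
supported in $S$.
\end{itemize}
The only property of least squares that we need is the normal
equations:
\begin{equation}
\label{eq:normal}
\bw=\LS(S)\quad\Longrightarrow\quad
\left(\bD^*(\by-\bD\bw)\right)_S=0,\ \text{ that is, }\ \bw=g(\bw)_S.
\end{equation}

The first proposition says that $g(\bw)$ is close to $\bx$ on small
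sets. The second says that the largest entries of an approximation to
a sparse vector locate most of its energy.

\begin{prop}
\label{prop:rip}
If $\bx$ and $\bw$ are supported in a set $W$ with $\abs{W}\le4K$, then
\[
\norm{(g(\bw)-\bx)_W}_2\le\delta_{\abs{W}}\norm{\bx-\bw}_2+2\eta.
\]
\end{prop}

{\em Proof:} By (\ref{eq:model}),
$g(\bw)-\bx=(\bI-\bD^*\bD)(\bw-\bx)+\bD^*\be$. By the RIP, the
symmetric matrix $\bI-\bD_W^*\bD_W$ has norm at most
$\delta_{\abs{W}}$. Since $W$ is covered by four sets of size $K$, we
have $\norm{\bD_W^*\be}_2^2\le4\eta^2$. \hfill$\Box$
\bigskip

\begin{prop}
\label{prop:top}
If $\bs$ is $K$-sparse and $B$ is a top-$K$ set of $\bp$, then
\[
\norm{\bs_{B^C}}_2\le\sqrt2\,\norm{(\bp-\bs)_{B\cup\supp(\bs)}}_2.
\]
\end{prop}

{\em Proof:} Let $E=\supp(\bs)-B$ and $F=B-\supp(\bs)$. Then
$\abs{E}\le\abs{F}$, and so
$\norm{\bp_E}_2\le\norm{\bp_F}_2=\norm{(\bp-\bs)_F}_2$. As $E$ and $F$
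are disjoint,
\[
\norm{\bs_{B^C}}_2=\norm{\bs_E}_2
\le\norm{(\bp-\bs)_E}_2+\norm{(\bp-\bs)_F}_2
\le\sqrt2\,\norm{(\bp-\bs)_{E\cup F}}_2 ,
\]
which implies the claim. \hfill$\Box$


\section{Near oracle performance of the three algorithms}
\label{sec:main}

Algorithm~\ref{alg:all} restates the three methods analyzed in
\cite{GE}. IHT has no intermediate support $U$ or intermediate
estimate $\bz$, so in its case we let these symbols denote the new
support and the new estimate. We first treat an arbitrary noise
vector, and then a Gaussian one.

\begin{algorithm}
\caption{SP \cite{DM}, CoSaMP \cite{NT} and IHT \cite{BD}}
\label{alg:all}
\begin{algorithmic}
\REQUIRE $K$, $\bD$, $\by$.
\STATE Set $T^0=\emptyset$ and $\hx^0=0$.
\FOR{$\ell=1,2,\ldots$}
\IF{the method is SP or CoSaMP}
\STATE Correlate: $\br=\bD^*(\by-\bD\hx^{\ell-1})$.
\STATE Identify: $T_\Delta$ is a top-$K$ set (SP) or a top-$2K$ set
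(CoSaMP) of $\br$.
\STATE Merge and fit: $U=T^{\ell-1}\cup T_\Delta$ and $\bz=\LS(U)$.
\STATE Prune: $T^\ell\subseteq U$ is a top-$K$ set of $\bz$.
\STATE Estimate: $\hx^\ell=\LS(T^\ell)$ (SP) or
$\hx^\ell=\bz_{T^\ell}$ (CoSaMP).
\ELSE
\STATE Threshold (IHT): $U=T^\ell$ is a top-$K$ set of
$g(\hx^{\ell-1})$, and $\bz=\hx^\ell=g(\hx^{\ell-1})_{T^\ell}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance under adversarial noise}

\begin{thm}
\label{thm:step}
In iteration $\ell$ of SP, CoSaMP or IHT, the quantity
$M=\max\{\norm{\bx-\bz}_2,\norm{\bx-\hx^\ell}_2\}$ obeys
\begin{equation}
\label{eq:step}
M\le\sqrt5\,\delta\max\left\{\norm{\bx-\hx^{\ell-1}}_2,\,M\right\}
+2\sqrt5\,\eta.
\end{equation}
\end{thm}

{\em Proof:} Write $\bu=\hx^{\ell-1}$, $\bv=\hx^\ell$ and $S=T^\ell$.
The vectors $\bx,\bu,\bz,\bv$ are supported in
$W=T\cup T^{\ell-1}\cup U$, which has at most $3K$ elements for SP and
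IHT, and at most $4K$ for CoSaMP. Put
\begin{equation}
\label{eq:eps}
\epsilon=\max_{\bw\in\{\bu,\bz,\bv\}}\norm{(g(\bw)-\bx)_W}_2.
\end{equation}
Proposition~\ref{prop:rip} gives
$\epsilon\le\delta\max\{\norm{\bx-\bu}_2,M\}+2\eta$, so it suffices to
show that $M\le\sqrt5\,\epsilon$.

\emph{Kept entries.} By (\ref{eq:normal}), $\bz$ equals $g(\bz)_U$ for
SP and CoSaMP, and it equals $g(\bu)_U$ for IHT. Likewise, $\bv$
equals $g(\bv)_S$ for SP, $g(\bz)_S$ for CoSaMP, and $g(\bu)_S$ for
IHT. In all cases,
\[
\norm{\bz-\bx_U}_2\le\epsilon\qquad\text{and}\qquad
\norm{\bv-\bx_S}_2\le\epsilon.
\]

\emph{Pruned entries.} Since $S$ is a top-$K$ set of $\bz$ and $\bx_U$
is $K$-sparse, Proposition~\ref{prop:top} gives
\[
\norm{\bx_{U-S}}_2\le\sqrt2\,\norm{\bz-\bx_U}_2\le\sqrt2\,\epsilon.
\]

\emph{Missed entries.} We claim that $U$ contains a top-$K$ set $B$ of
$g(\bu)$. For IHT this holds by definition. Otherwise
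$g(\bu)=\bu+\br$, and at least $K$ indices $j\in T_\Delta$ have
$u_jr_j=0$. Indeed, for SP the vector $\br$ vanishes on $T^{\ell-1}$
by (\ref{eq:normal}), and for CoSaMP $\abs{T_\Delta}=2K$ while $\bu$
is $K$-sparse. For each such $j$ and each $i\notin U$,
\[
\abs{u_j+r_j}\ge\abs{r_j}\ge\abs{r_i}=\abs{u_i+r_i}.
\]
Thus the positions of the $K$ largest magnitudes of $g(\bu)$ within
$U$ form the required set $B$. By Proposition~\ref{prop:top},
\[
\norm{\bx_{U^C}}_2\le\norm{\bx_{B^C}}_2
\le\sqrt2\,\norm{(g(\bu)-\bx)_W}_2\le\sqrt2\,\epsilon.
\]

Adding squares over disjoint sets, we obtain
\begin{align*}
\norm{\bx-\bz}_2^2&=\norm{\bz-\bx_U}_2^2+\norm{\bx_{U^C}}_2^2
\le3\epsilon^2,\\
\norm{\bx-\bv}_2^2&=\norm{\bv-\bx_S}_2^2+\norm{\bx_{U-S}}_2^2
+\norm{\bx_{U^C}}_2^2\le5\epsilon^2,
\end{align*}
and hence $M\le\sqrt5\,\epsilon$. \hfill$\Box$
\bigskip

\begin{cor}
\label{cor:adv}
If $\rho=\sqrt5\,\delta<1$, then for each of the three algorithms and
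every $\ell\ge0$,
\begin{equation}
\label{eq:general}
\norm{\bx-\hx^\ell}_2\le\rho^\ell\norm{\bx}_2
+\frac{2\sqrt5}{1-\rho}\,\eta.
\end{equation}
In particular, if $\delta\le1/\sqrt{32}$ then
\begin{equation}
\label{eq:adv}
\norm{\bx-\hx^\ell}_2\le2^{-\ell}\norm{\bx}_2+7.5\,\eta,
\end{equation}
and $\norm{\bx-\hx^\ell}_2\le8.5\,\eta$ for every $\ell\ge\ell^*$.
\end{cor}

{\em Proof:} Let $R=2\sqrt5\,\eta/(1-\rho)$. Subtracting
$R=\rho R+2\sqrt5\,\eta$ from (\ref{eq:step}) gives
\[
M-R\le\rho\max\left\{\norm{\bx-\hx^{\ell-1}}_2-R,\;M-R\right\}.
\]
If the maximum is attained at its second argument, then $M\le R$,
because $\rho<1$. In either case, therefore,
\[
\norm{\bx-\hx^\ell}_2-R\le M-R
\le\rho\max\left\{\norm{\bx-\hx^{\ell-1}}_2-R,\;0\right\}.
\]
Induction from $\hx^0=0$ yields (\ref{eq:general}). For
$\delta\le1/\sqrt{32}$ we have $\rho<0.4$ and
$R\le(4.5/0.6)\eta=7.5\eta$. Finally, $2^{-\ell}\norm{\bx}_2\le\eta$
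when $\ell\ge\ell^*$. \hfill$\Box$

\subsection{Performance under Gaussian noise}

The passage to random noise is the usual union bound \cite{CT07,GE}.

\begin{thm}
\label{thm:main}
Let the columns of $\bD$ have unit norm, let
$\be\sim\mathcal N(0,\sigma^2\bI)$, and let $a>-1$. If
$\delta\le1/\sqrt{32}$, then with probability greater than
$1-(\sqrt{\pi(1+a)\log N}\,N^a)^{-1}$ the iterates of SP, CoSaMP or
IHT obey
\begin{equation}
\label{eq:main}
\norm{\bx-\hx^\ell}_2^2\le8.5^2\cdot(2(1+a)\log N)\cdot K\sigma^2
\qquad\text{for all }\ell\ge\ell^*.
\end{equation}
\end{thm}

{\em Proof:} Put $t=\sqrt{2(1+a)\log N}$. Each of the $N$ entries of
$\bD^*\be$ has distribution $\mathcal N(0,\sigma^2)$, so
\[
\mathbf P\left(\norm{\bD^*\be}_\infty>t\sigma\right)
<\frac{2N}{\sqrt{2\pi}}\int_t^\infty\frac{s}{t}\,e^{-s^2/2}\,ds
=\frac{2Ne^{-t^2/2}}{t\sqrt{2\pi}}
=\frac{1}{\sqrt{\pi(1+a)\log N}\,N^a}.
\]
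Outside this event $\eta\le t\sigma\sqrt K$, and
Corollary~\ref{cor:adv} gives (\ref{eq:main}). \hfill$\Box$
\bigskip

Both $0.139$ and $0.1$ are below $1/\sqrt{32}\approx0.177$, and $8.5$
is below every constant in (\ref{eq:GEconst}). Hence
Corollary~\ref{cor:adv} and Theorem~\ref{thm:main} contain the result
of \cite{GE} stated in Section~\ref{sec:known}, with the same
probability and the same number of iterations. Table~\ref{tbl} lists
the two sets of guarantees.

\begin{table}[!t]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Alg. & Condition in \cite{GE} & Constant in \cite{GE}
& Condition here & Constant here\\ \hline
SP & $\delta_{3K}\le0.139$ & $14$ to $21.41$
& $\delta_{3K}\le1/\sqrt{32}$ & $8.5$\\ \hline
CoSaMP & $\delta_{4K}\le0.1$ & $29$ to $34.1$
& $\delta_{4K}\le1/\sqrt{32}$ & $8.5$\\ \hline
IHT & $\delta_{3K}\le1/\sqrt{32}$ & $9$
& $\delta_{3K}\le1/\sqrt{32}$ & $8.5$\\ \hline
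\end{tabular}
\medskip
\caption{RIP conditions and constants for the bound (\ref{eq:GE}).}
\label{tbl}
\end{table}

\noindent We add three remarks:
\begin{enumerate}
\item The number $\ell^*$ depends on the noise realization. By
(\ref{eq:adv}), the bound (\ref{eq:main}) also holds, on the same
event, for every $\ell\ge\log_2(\norm{\bx}_2/(t\sigma\sqrt K))$, which
is a deterministic condition.
\item With a larger constant and more iterations, (\ref{eq:general})
gives a near-oracle bound for every $\delta<1/\sqrt5\approx0.447$.
This does not reach the convergence thresholds of \cite{SXL,ZL}.
\item The fast implementation of CoSaMP by Richardson's iteration
\cite{NT} replaces $\LS(U)$ by $\bz^n$, where $\bz^0=\bu$ and
$\bz^j=g(\bz^{j-1})_U$. It has the same guarantees for every $n\ge1$.
To see this, include $\bz^1,\ldots,\bz^n$ in the maxima that define
$M$ and $\epsilon$. Each of them satisfies
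$\norm{\bz^j-\bx_U}_2\le\epsilon$, and the rest of the proof is
unchanged.
\end{enumerate}


\section{Extension to approximately sparse vectors}
\label{sec:nonexact}

The extension in \cite{GE} to a general $\bx$ follows as well, by
treating the tail of $\bx$ as noise, as in \cite{NT}. Let $\bx_K$ be
the restriction of $\bx$ to a top-$K$ set of its entries, and
let\footnote{The Gaussian bound of \cite[Sec.~V]{GE} is printed with
an $\ell_2$ norm in the last term of $\beta$. Its proof there gives
the $\ell_1$ norm, as here.}
\[
\beta=\norm{\bx-\bx_K}_2+\frac{1}{\sqrt K}\norm{\bx-\bx_K}_1.
\]

\begin{thm}
Let $\delta\le1/\sqrt{32}$. For each of the three algorithms, every
$\bx\in\Real^N$ and every $\ell\ge\ell^*$,
\begin{equation}
\label{eq:tail}
\norm{\bx-\hx^\ell}_2\le8.5\left(\eta+(1+\delta_K)\beta\right).
\end{equation}
If $\bD$ and $\be$ are as in Theorem~\ref{thm:main}, then with the
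probability stated there,
\begin{equation}
\label{eq:tailG}
\norm{\bx-\hx^\ell}_2^2\le
2\cdot8.5^2\left(\sigma\sqrt{(1+a)K\log N}+\beta\right)^2.
\end{equation}
\end{thm}

{\em Proof:} Split $\bh=\bx-\bx_K$ into blocks $\bh^1,\bh^2,\ldots$ of
$K$ entries each (the last may be shorter), in decreasing order of
magnitude. Then $\norm{\bh^{j+1}}_2\le\norm{\bh^j}_1/\sqrt K$, and so
$\sum_j\norm{\bh^j}_2\le\beta$. For $\abs{S}=K$ the RIP gives
$\norm{\bD_S^*\bD\bh^j}_2\le(1+\delta_K)\norm{\bh^j}_2$. Thus
$\by=\bD\bx_K+(\be+\bD\bh)$ is an instance of (\ref{eq:model}) whose
noise level (\ref{eq:eta}) is at most $\eta+(1+\delta_K)\beta$. By
(\ref{eq:adv}),
\[
\norm{\bx-\hx^\ell}_2\le\norm{\bh}_2+2^{-\ell}\norm{\bx_K}_2
+7.5\left(\eta+(1+\delta_K)\beta\right).
\]
The first two terms add up to at most $\beta+\eta$, which proves
(\ref{eq:tail}). For (\ref{eq:tailG}), use $\eta\le t\sigma\sqrt K$ as
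before, together with $1+\delta_K\le\sqrt2$. \hfill$\Box$


\section{Conclusion}
\label{sec:conc}

We have derived the near-oracle guarantees for SP, CoSaMP and IHT from
one inequality. If the gradient steps at all the estimates of an
iteration are within $\epsilon$ of $\bx$ on the indices involved, then
the kept, pruned and missed entries contribute at most $\epsilon^2$,
$2\epsilon^2$ and $2\epsilon^2$ to the squared error. This statement
holds for any dictionary, and the RIP is needed only to bound
$\epsilon$.


\appendices

\section{The intermediate recurrences of Giryes and Elad}

On the way to their main result, Giryes and Elad prove a recurrence
$X_\ell\le\alpha X_{\ell-1}+\gamma\eta$ for each algorithm. Here
$X_\ell=\norm{\bx_{T-T^\ell}}_2$ for SP and
$X_\ell=\norm{\bx-\hx^\ell}_2$ otherwise. For SP, CoSaMP and IHT
respectively, $(\alpha,\gamma)$ equals
\[
\left(\frac{2\delta(1+\delta)}{(1-\delta)^3},
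\frac{6-6\delta+4\delta^2}{(1-\delta)^3}\right),\qquad
\left(\frac{4\delta}{(1-\delta)^2},
\frac{14-6\delta}{(1-\delta)^2}\right),\qquad
\left(\sqrt8\,\delta,\,4\right).
\]
Our proof does not use these recurrences. For completeness, we show
that they too follow, for every $\delta<1$, if the three terms in
(\ref{eq:eps}) are kept apart. Call these terms
$\epsilon_\bu,\epsilon_\bz,\epsilon_\bv$, and put
$A=\norm{\bx_{U^C}}_2$. The proof of Theorem~\ref{thm:step} shows that
$A\le\sqrt2\,\epsilon_\bu$, and that $X_\ell$ is at most
$A+\sqrt2\,\epsilon_\bz$ for SP, $A+\sqrt3\,\epsilon_\bz$ for CoSaMP,
and $\sqrt3\,\epsilon_\bu$ for IHT.

If $\bw=\LS(Q)$ with $Q\subseteq W$, then
$\norm{\bx-\bw}_2\le\epsilon_\bw+\norm{\bx_{Q^C}}_2$ by
(\ref{eq:normal}), so Proposition~\ref{prop:rip} gives
$\epsilon_\bw\le(\delta\norm{\bx_{Q^C}}_2+2\eta)/(1-\delta)$. This
applies to $\bz$ for SP and CoSaMP, and to $\bu$ for SP. For CoSaMP
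and IHT we use $\epsilon_\bu\le\delta X_{\ell-1}+2\eta$. We obtain
\begin{align*}
\text{SP:}\quad&X_\ell\le\frac{(1+\delta)A+2\sqrt2\,\eta}{1-\delta}
\le\frac{\sqrt2\,\delta(1+\delta)X_{\ell-1}+4\sqrt2\,\eta}{(1-\delta)^2},\\
\text{CoSaMP:}\quad&X_\ell\le\frac{(1+\delta)A+4\eta}{1-\delta}
\le\frac{\sqrt2\,\delta X_{\ell-1}+7\eta}{(1-\delta)^2},\\
\text{IHT:}\quad&X_\ell\le\sqrt3\,\delta X_{\ell-1}+2\sqrt3\,\eta.
\end{align*}
Each coefficient is at most the corresponding $\alpha$ or $\gamma$.
\hfill$\Box$


\end{document}
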